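\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{The memory threshold for linear-cost asynchronous consensus\\
with a vanishing initial advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study majority consensus in the asynchronous model of Fanti, Holden, Peres
and Ranade. Each of $n$ nodes is a deterministic automaton with a Poisson clock.
At each ring it may stay silent or pay one unit to communicate with a random
node. When the majority has a fixed initial advantage $\eps$, they showed that
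$O((\log\log n)^3)$ states suffice for all nodes to halt with the majority bit
at total cost $O(n)$. We determine the memory required when the advantage may
vanish with $n$. Let $L=\log(1/\eps)+\log\log n$, and allow the protocol to
depend on $n$ and $\eps$. For $n^{-1/2}\log^7 n\le\eps\le1/5$, we prove that
$\Theta(L\log L)$ states are necessary and sufficient to halt with the majority
bit at cost $O(n)$ with high probability. Our protocol takes time
$O(\log n+L\log L)$, which is optimal at linear cost regardless of memory. In
particular, for $\eps=n^{-a}$ with $0<a<1/2$, linear cost is attainable, and
the optimal number of states and the optimal time are both
$\Theta(\log n\log\log n)$.
\end{abstract}

\section{Introduction}

A network of small devices that must agree on a majority opinion can save energy
by keeping most devices silent most of the time. Silence uses memory, because a
silent device must keep track of when to speak again. Fanti, Holden, Peres and
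Ranade \cite{FHPR} introduced a model for this trade-off. They showed that very
little memory suffices for consensus with a constant number of communications
per node, provided that the majority leads by a fixed fraction of the nodes.

This paper concerns close votes. The usual way to amplify a small advantage
$\eps$ is to let all nodes communicate for about $\log(1/\eps)$ rounds, and the
cost of this is not linear when $\eps\to0$. We show that linear cost remains
attainable for advantages down to $n^{-1/2}$ times a power of $\log n$. Over this
range we find the memory and the time that linear cost requires, up to constant
factors.

\medskip\noindent\textbf{Model}
The details are in Section~\ref{sec:model}. There are $n$ anonymous nodes, each
with $s$ states, an initial bit, and a unit rate Poisson clock. A fraction
$p\ge1/2+\eps$ of the nodes start with the majority bit. When its clock rings, a
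node either updates its state silently or calls a uniformly random node at cost
one. In the second case both nodes may update their states. Transitions are
deterministic, and the protocol may depend on $n$ and $\eps$.

\emph{Consensus} means that all nodes believe the majority bit from some time
on. \emph{Terminal consensus} means that they have also halted. We call a
protocol \emph{steady} if each node first believes its own bit and changes its
belief only during a communication. Logarithms are natural, and w.h.p.\ means
with probability $1-o(1)$. Throughout,
\[
L=\log(1/\eps)+\log\log n .
\]

\subsection{Main results}

The main theorem of \cite{FHPR} gives terminal consensus at cost $C_\eps n$ with
$C_\eps(\log\log n)^3$ states, for fixed $\eps$ and $p\in[1/2+\eps,1-\eps]$. In
the following results $\eps$ may depend on $n$, and the constants do not depend
on $\eps$.

\begin{theorem}[Upper bound]\label{thm:upper}
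There is an absolute constant $C$ with the following property. For
$n^{-1/2}\log^7n\le\eps\le1/4$ there is a steady protocol with at most
$CL\log L$ states which, on every input with $p\ge1/2+\eps$, w.h.p.\ reaches
terminal consensus with at most $Cn$ communications and within time
$C(\log n+L\log L)$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for large $n$.
Let $1/n\le\eps\le1/5$, $1\le C\le cL$ and $t^*\in(0,\infty]$. Suppose that on
every input with $p\in[1/2+\eps,1-\eps]$, with probability at least $2/3$, a
protocol with $s$ states reaches terminal consensus by time $t^*$ with at most
$Cn$ communications. Then
\[
s\ge c\,\frac LC\log\frac LC
\qquad\text{and}\qquad
t^*\ge c\Big(\log n+L\log\frac LC\Big).
\]
For steady protocols the same holds with consensus in place of terminal
consensus.
\end{theorem}

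Since $L\to\infty$, Theorem~\ref{thm:lower} applies to every constant $C\ge1$.
The two theorems therefore match.

\begin{coro}\label{cor}
For $n^{-1/2}\log^7n\le\eps\le1/5$, the least number of states with which
terminal consensus can be reached w.h.p.\ at cost $O(n)$ is $\Theta(L\log L)$.
The least time in which this can be done, with any amount of memory, is
$\Theta(\log n+L\log L)$. One protocol attains both bounds.
\end{coro}

Thus the memory threshold has order $\log\log n\cdot\log\log\log n$ as long as
$1/\eps$ is polylogarithmic. For smaller $\eps$ it grows like
$\log(1/\eps)\log\log(1/\eps)$, and it reaches $\log n\log\log n$ at polynomially
small advantages. There linear cost also has a price in time: it forces time
$\Omega(\log n\log\log n)$, whereas time $O(\log n)$ is possible at cost
$O(n\log n)$ \cite{AAE}.

We do not treat the synchronous model of \cite{FHPR}. We also leave open whether
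Theorem~\ref{thm:lower} is sharp when $C\to\infty$.

\subsection{Related work}

Table~\ref{tab} lists the closest results. For fixed $\eps$, besides the upper
bound above, \cite{FHPR} proves that $s<\log\log n-O(1)$ states force cost
$\Omega(n\log n/s)$. Br\^anzei and Peres \cite{BP} matched this bound with a
protocol of cost $O(n\log n/s)$ for $s=O((\log n)^\theta)$, $\theta<1/2$. They
note that their protocol stays correct for some polynomially small advantages.
Its cost bound is superlinear throughout this range of $s$.

In a population protocol every clock ring causes a communication, so consensus
costs $\Omega(n\log n)$. Small advantages are well understood in that setting.
Three states suffice when $\eps=\omega(n^{-1/2}\log n)$ \cite{AAE}, and
$O(\log n)$ states suffice for exact majority in expected time $O(\log n)$
\cite{DEG}. The synchronous form of the three-state dynamics is analyzed in
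\cite{CGG}. Message complexity has also been studied without our memory
constraint, for rumor spreading \cite{KSSV} and for aggregation among nodes with
addresses \cite{CP}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|c|}\hline
Type & Advantage & States & Cost & Time & Reference\\\hline
Upper & $\omega(n^{-1/2}\log n)$ & $3$ & $O(n\log n)$ & $O(\log n)$ & \cite{AAE}\\
Upper & fixed & $s=O((\log n)^\theta)$ & $O(n\log n/s)$ & $O(\log n)$ & \cite{BP}\\
Upper & fixed & $O((\log\log n)^3)$ & $O(n)$ & $\widetilde O(\log n)$ & \cite{FHPR}\\
Upper & $\ge n^{-1/2}\log^7n$ & $O(L\log L)$ & $O(n)$ & $O(\log n+L\log L)$ & Thm.~\ref{thm:upper}\\\hline
Lower & fixed & $\Omega(\log\log n)$ & $O(n)$ & $\Omega(\log n)$ & \cite{FHPR}\\
Lower & $[1/n,1/5]$ & $\Omega(L\log L)$ & $O(n)$ & $\Omega(\log n+L\log L)$ & Thm.~\ref{thm:lower}\\\hline
\end{tabular}
\caption{Bounds in the asynchronous model. The first two rows concern consensus,
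and the others hold for terminal consensus. A lower bound row gives the
resources needed at the stated cost.}
\label{tab}
\end{table}

\noindent\textbf{Outline}
Section~\ref{sec:model} defines the model. Section~\ref{sec:outline} describes
the proofs informally, and Section~\ref{sec:compare} relates them to earlier
methods. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower} and
Theorem~\ref{thm:upper} in Section~\ref{sec:upper}.

\section{The model}\label{sec:model}

We use the asynchronous model of \cite{FHPR}, with bits written as $\pm1$. The
nodes are indexed by $[n]=\{1,\dots,n\}$ but cannot use their indices. A protocol
consists of a set $\cS$ of $s$ states, an initial state for each bit, a
\emph{belief} in $\{-1,+1\}$ for each state, a set $\cS'\subset\cS$ of calling
states, and maps $\Lambda:\cS'\times\cS\to\cS^2$ and
$\Lambda':\cS\setminus\cS'\to\cS$.

The nodes have independent unit rate Poisson clocks. Suppose the clock of a node
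in state $\sigma$ rings. If $\sigma\notin\cS'$, the node moves to
$\Lambda'(\sigma)$. If $\sigma\in\cS'$, it \emph{calls} a \emph{target} chosen
uniformly from the other $n-1$ nodes. If the target is in state $\sigma'$, the
pair moves to $\Lambda(\sigma,\sigma')$. We use the words call and communication
interchangeably, and write $N(t)$ for the number of calls in $[0,t]$.

A state is \emph{terminal} if it is not a calling state and is changed neither
by $\Lambda'$ nor by an incoming call. Consensus is reached at the first time
from which all beliefs equal the majority bit forever. Terminal consensus is
reached at the first time at which all nodes are in terminal states with this
belief. In either case, if $\tau$ is that time, the cost is $N(\tau)$.

All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in $\eps$ and in the input.
In Section~\ref{sec:lower} they are also uniform in $C$ and in the protocol. We
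assume throughout that $n$ is large.

\section{Proof outlines}\label{sec:outline}

\subsection{Upper bound}

The computation is done by a small set of \emph{experts}, arranged in $O(L)$
levels of density $\delta\approx L^{-3}$. An expert holds a value in
$\{-1,0,+1\}$. At some ring it \emph{posts} this value, making it permanently
visible, and makes a single call. If it finds an earlier post of the same level,
the sign of the sum of the two values is passed to the next level. There it is
copied by $O(\log L)$ doublings, which restores the density to $\delta$.

For any two experts of a level, exactly one can find the other, and it does so
with probability $1/(n-1)$. Hence the densities of the three values follow a
fixed quadratic map, up to martingale noise, in whatever order the experts act.
So the levels need no synchronization, and no node stores a long timer together
with an arbitrary level. The other nodes wait silently for $O(L\log L)$ rings and
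then ask for the result.

The quadratic map amplifies the advantage, but it amplifies errors in the total
density faster. We therefore divide the levels into twenty \emph{epochs}. Each
epoch starts from a fresh set of nodes of accurately known size. It ends by
spreading its output to a constant fraction of the network, at cost $O(n)$.

\subsection{Lower bounds}

Information can spread from one node at a constant exponential rate. We show
that it cannot spread that fast from a \emph{typical} node. With $O(n)$ calls in
time $T$, a typical node reaches only $\exp(O(T/\log T))$ others.

We then couple two runs with opposite majorities. A difference between the runs
can also spread through the absence of a call. However, a call made in only one
run has a target that is independent of the other run, so this target is again a
typical node. It follows that many nodes agree in the two runs up to a time of
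order $L\log L$. If $s$ is much smaller than this time, then to stay within the
budget many of these nodes must stop calling altogether. They are wrong in one
of the runs, and finding them all is too expensive.

\section{Comparison of algorithms and proof techniques}\label{sec:compare}

\paragraph{Upper bounds.}
We take from \cite{FHPR} the division into aspirants, experts and regular nodes,
the alternation between combining and doubling, and the final pulling phase. In
that paper a node waits with a timer for three experts of a given level. The
product of timer and level accounts for the $(\log\log n)^3$ states, and the
analysis allows inverse polylogarithmic errors in the densities. Our posting
rule removes the product and has errors smaller than a polynomially small
advantage. The quadratic map is the mean evolution of the undecided-state
dynamics \cite{AAE,CGG}. Reading random bits from the states of other nodes is
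the synthetic coin idea of \cite{AAEGR}.

\paragraph{Lower bounds.}
Passive states, the coupon collector step, the logarithmic time bound and the
comparison with a Yule process all appear in \cite{FHPR}. That paper, like
\cite{AAEGR}, shows that every reachable state soon becomes common. This works
only when $s$ is below about $\log\log n$, and it gains nothing from a small
$\eps$. We replace that step by Lemmas~\ref{lem:growth} and~\ref{lem:couple},
which do not involve $s$. The potential in Lemma~\ref{lem:growth} is the
classical exponential Orlicz norm in Amemiya's form.

\section{Lower bounds}\label{sec:lower}

\subsection{The spread of information}

Fix any protocol and a number $1<\beta\le n/16$. Say that $v$ is a
\emph{descendant} of $(u,t_0)$ at time $t\ge t_0$ if $v=u$, or if a chain of calls
at increasing times in $(t_0,t]$ leads from $u$ to $v$. Each call may be
traversed in either direction.

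Set $W_v(0)=1$ for all $v$. At a call between $u$ and $v$, replace both $W_u$ and
$W_v$ by $W_u+W_v$. Then $W_v(t)$ bounds the number of $u$ such that $v$ is a
descendant of $(u,0)$ at time $t$. Define the discount factor
\[
D(t)=\exp\Big(-\frac{22t}{\log\beta}-\frac{16\beta N(t)}n\Big).
\]

\begin{lemma}\label{lem:growth}
From any starting configuration,
\[
\E\sum_{(u,v,t)}D(t)\big(W_u(t^-)+W_v(t^-)\big)\le\frac n2 ,
\]
where the sum is over all calls, with caller $u$, target $v$ and time $t$.
\end{lemma}

\begin{proof}
Let
\[
\Psi=\min_{\lambda>0}\frac\lambda n\sum_ve^{W_v/\lambda}.
\]
Initially $\Psi=e$. At a given time, let $\lambda$ be the minimizer, and put
$z_v=W_v/\lambda$ and $m=n^{-1}\sum_ve^{z_v}$, so that $\Psi=\lambda m$.
Differentiating in $\lambda$ gives $m=n^{-1}\sum_vz_ve^{z_v}$. By convexity of
$y\log y$ this is at least $m\log m$, so $m\le e$.

Let $Q(t)$ be the sum in the statement restricted to calls in $[0,t]$, and let
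$Z=D\Psi+2eQ/n$. Consider a call from $u$ to $v$. Keeping $\lambda$ fixed shows
that $\Psi$ increases by at most $(2\lambda/n)e^{z_u+z_v}$. The same quantity
bounds $2e(W_u+W_v)/n$, because $ez\le e^z$. Also, $D$ is multiplied by
$e^{-16\beta/n}\le1-8\beta/n$. So $Z$ increases by at most
\[
\frac Dn\big(4\lambda e^{z_u+z_v}-8\beta\Psi\big).
\]
Let $A$ be the set of nodes in calling states. Each $u\in A$ calls each $v\ne u$
at rate $1/(n-1)\le2/n$. The calls therefore contribute at most
\[
\frac{8D\Psi}n\sum_{u\in A}(e^{z_u}-\beta)
\le\frac{8D\Psi}n\sum_{u\in[n]}\frac{z_ue^{z_u}}{\log\beta}
\le\frac{8e}{\log\beta}D\Psi
\]
to the drift of $Z$. For the first inequality, note that $e^z-\beta\le0$ unless
$z>\log\beta$. The continuous decay of $D$ contributes $-22D\Psi/\log\beta$, and
$8e<22$. So $Z$ is a nonnegative local supermartingale with $Z(0)=e$. Fatou's
lemma gives $\E Q(\infty)\le n/2$.
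\end{proof}

Now couple two runs $X$ and $Y$ with random inputs. They use the same clocks,
and a call made in both runs has the same target. A call made in just one run is
\emph{one-sided}. The \emph{history} of $X$ consists of its input, all the clocks,
and the targets of its calls. It does not include the targets of calls made only
in $Y$.

An \emph{$X$-root} is a pair $(v,0)$ where the two inputs of $v$ differ, or a pair
$(v,t)$ where $v$ is the target of a call made only in $Y$ at time $t$. A node is
\emph{$X$-marked} once it is a descendant, in the run $X$, of an $X$-root. Define
$Y$-roots and $Y$-marks symmetrically.

A node that is not $X$-marked has the same state in both runs. To see this, use
induction over the clock rings. A call in $X$ with a marked endpoint leaves both
endpoints marked. A call in $X$ with no marked endpoint is also made in $Y$, with
the same result. A call made only in $Y$ has a caller whose states differ, so the
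caller is already marked, and the target becomes a root. A ring that is silent in
both runs preserves agreement. The same statement holds for $Y$-marks.

Say that a call of $X$ is \emph{marked} if one of its endpoints is $X$-marked just
before the call, and similarly for $Y$. By the previous paragraph, every
one-sided call is marked in the run in which it is made. Let $\Gamma(t)$ be
defined as $D(t)$ with $N_X+N_Y$ in place of $N$.

\begin{lemma}\label{lem:couple}
Suppose that, given the input of either run, each node has different inputs in
the two runs with probability at most $q$. Fix $T<\infty$. Let $S_X$ be the
expected sum of $\Gamma(t)$ over the times $t\le T$ of marked calls of $X$, and
define $S_Y$ in the same way. Then $S_X+S_Y\le3qn$.
\end{lemma}

\begin{proof}
Let $D_{t_0}$ be the discount factor of the run $X$ restarted at time $t_0$. Since
$N_Y$ is nondecreasing, $\Gamma(t)\le\Gamma(t_0)D_{t_0}(t)$ for $t\ge t_0$. Let
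$f(v,t_0)$ be the sum of $D_{t_0}(t)$ over the calls of $X$ at times $t>t_0$ that
have an endpoint which is already a descendant of $(v,t_0)$. Then
\[
S_X\le\E\sum_{X\text{-roots }(v,t_0),\ t_0\le T}\Gamma(t_0)f(v,t_0).
\]
If $t_0$ is zero or the time of a ring, Lemma~\ref{lem:growth} and the Markov
property show that $\sum_vf(v,t_0)$ has conditional expectation at most $n/2$
given the past.

Given the history of $X$, each pair $(v,0)$ is a root with probability at most
$q$. These roots therefore contribute at most $qn/2$. Next consider a ring at time
$t_0$ that causes a call only in $Y$. Its target is uniform over $n-1$ nodes,
independently of $\Gamma(t_0)$ and of the future of $X$. So its conditional
expected contribution is at most
$\Gamma(t_0)\,n/(2(n-1))\le\frac23\Gamma(t_0)$. This call is a marked call of $Y$.
Summing over rings gives $S_X\le qn/2+\frac23S_Y$. The symmetric inequality also
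holds, and both quantities are at most $nT<\infty$. Adding the two inequalities
proves the lemma.
\end{proof}

\subsection{Passive states}

Fix a protocol as in Theorem~\ref{thm:lower}, with $c=10^{-8}$. Let $\tau$ be the
time of terminal consensus, or of consensus in the version for steady protocols.
A run \emph{succeeds} if $\tau<\infty$ and $N(\tau)\le Cn$. In a successful run all
beliefs are correct at any time $t$ with $N(t)>Cn$. Set
\[
\beta=\frac L{10^4C}\ge\sqrt{L/C},\qquad T=10^{-3}L\log\beta .
\]
Since $L\le2\log n$, we have $\beta\le n/16$ and $C\le0.1\log n$. Moreover,
\begin{equation}\label{eq:discount}
\frac{22T}{\log\beta}+16\beta\cdot4C\le0.03L .
\end{equation}

We use the following form of the coupon collector bound. Let $P$ be a set of at
least $\sqrt n$ nodes, none of which calls before it has been called. Each call
reaches each member of $P$ not yet called with probability $1/(n-1)$, as when
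balls are thrown into $n-1$ bins. The events that individual bins are occupied
are negatively associated \cite{DR}, so the probability of an intersection of
them is at most the product of their probabilities. Hence
\begin{equation}\label{eq:coupon}
\P[\text{the next }\lfloor Cn\rfloor\text{ calls reach all of }P]
\le(1-e^{-2C})^{\sqrt n}=o(1).
\end{equation}

\begin{lemma}\label{lem:logn}
If $p\le4/5$, the probability that the run succeeds with $\tau\le0.1\log n$ is
$o(1)$.
\end{lemma}

\begin{proof}
One of the two initial states cannot be present at time $\tau$. For a steady
protocol this is the initial state of the minority. For terminal consensus, the
two initial states cannot both be terminal with the same belief, since the
protocol would then always fail for one of the majority bits. At least $n/5$
nodes start in the state in question. W.h.p.\ at least $\sqrt n$ of them have no
ring in $[0,0.1\log n]$. If $\tau\le0.1\log n$, all of these are called by time
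$\tau$. Condition on the clocks and apply \eqref{eq:coupon}.
\end{proof}

Following \cite{FHPR}, call a state \emph{passive} if its orbit under $\Lambda'$
contains no calling state. Let $\tau_{\mathrm p}$ be the first time at which at
least $n/2$ nodes are passive in the run $X$.

\begin{lemma}\label{lem:passive}
If $420Cs\le T$, then w.h.p.\ either $N_X(T)>4Cn$ or $\tau_{\mathrm p}\le T$.
\end{lemma}

\begin{proof}
The interval $[0,T]$ contains $\lceil20C\rceil$ disjoint intervals of length
$20s$. By Chebyshev's inequality, a given clock rings fewer than $s$ times in a
given interval with probability at most $0.06$. By Hoeffding's inequality,
w.h.p.\ each interval has at most $0.1n$ such clocks. If $N_X(T)\le4Cn$, then in
one of the intervals at most $0.4n$ nodes take part in a call. In that interval
at least $n/2$ nodes make $s$ consecutive silent transitions and take part in no
call. Each of them repeats a state, so all of them are passive at the end of the
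interval.
\end{proof}

A node is a \emph{twin} if at time $\tau_{\mathrm p}$ it is passive and has the
same state in $X$ and in $Y$.

\begin{lemma}\label{lem:twins}
The probability that $X$ and $Y$ succeed with opposite majority bits,
$\tau_{\mathrm p}<\infty$, and there are at least $2\sqrt n$ twins is $o(1)$.
\end{lemma}

\begin{proof}
For each passive state there is a value of the majority bit for which a node in
that state must be called no later than time $\tau$. For a steady protocol this
holds because the belief is constant along the orbit. For terminal consensus it
holds because the orbit contains at most one terminal state. So in one of the two
runs, success requires the next $\lfloor Cn\rfloor$ calls after time
$\tau_{\mathrm p}$ to reach $\sqrt n$ specified passive nodes. Apply
\eqref{eq:coupon} at the stopping time $\tau_{\mathrm p}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

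Lemma~\ref{lem:logn} gives $t^*>0.1\log n$. We show that $420Cs>T$ in both cases
below, and that $t^*>T$ in the first case. In the second case $T=o(\log n)$, so
$t^*>T$ is automatic. Since $T\ge L\log(L/C)/2000$, these bounds imply the
theorem.

\paragraph{Case (i): $\log(1/\eps)\ge\log\log n$.}
Let $\eps_1=\max(\eps,n^{-1/4})$. Since $\eps\ge1/n$, we have
$\eps_1\le\eps^{1/4}\le e^{-L/8}$. Independently for each node, choose the input
$+1$ with probability $1/2+2\eps_1$ in $X$ and $1/2-2\eps_1$ in $Y$, using the
monotone coupling. W.h.p.\ both inputs have $p\in[1/2+\eps,1-\eps]$ and their
majority bits are opposite. So with probability at least $1/3-o(1)$, both runs
succeed by time $t^*$ with opposite bits. Call this event $G$.

Let $\theta$ be the first time at which $N_X+N_Y>3Cn$. By \eqref{eq:discount},
$\Gamma\ge e^{-0.03L}$ on $[0,T\wedge\theta]$. Let $V$ be the number of marked calls
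of both runs in this interval, plus the number of nodes with different inputs.
Lemma~\ref{lem:couple} applies with $q=8\eps_1$ and gives
\[
\E V\le24\eps_1ne^{0.03L}+4\eps_1n=o(n).
\]
So w.h.p.\ $V\le n/4$. At time $T\wedge\theta$, the number of $X$-marked nodes and
the difference $|N_X-N_Y|$ are both at most $V$.

Work on $G\cap\{V\le n/4\}$. At time $T\wedge\theta$ some node has the same state in
both runs, so the runs have not both reached consensus. If $\theta\le T$, then
$N_X(\theta)$ and $N_Y(\theta)$ both exceed $(3Cn-n/4)/2>Cn$, which is a
contradiction. Hence $\theta>T$, and it follows that $t^*>T$. If also $420Cs\le T$,
then Lemma~\ref{lem:passive} gives $\tau_{\mathrm p}\le T$ outside an event of
probability $o(1)$. There are then at least $n/2-n/4$ twins. This contradicts
Lemma~\ref{lem:twins}.

\paragraph{Case (ii): $\log(1/\eps)<\log\log n$.}
Now $L\le2\log\log n$, so $C\le\log\log n$ and $T=o(\log n)$. Suppose that
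$420Cs\le T$. Choose all $2n$ input bits independently, equal to $+1$ with
probability $3/4$ in $X$ and $1/4$ in $Y$. Let $G$ be the event that both runs
succeed with opposite bits, that $N_X(T),N_Y(T)\le Cn$, and that
$\tau_{\mathrm p}\le T$. Since $\eps\le1/5$, Lemmas~\ref{lem:logn}
and~\ref{lem:passive} give $\P[G]\ge1/3-o(1)$. We show that on $G$, outside an
event of probability $o(1)$, there are at least $2\sqrt n$ twins. This contradicts
Lemma~\ref{lem:twins}.

Let $A(v)$ be the set of $u$ such that $v$ is a descendant of $(u,0)$ in $X$ at
time $T$. A call between $u$ and $v$ increases the total weight by $W_u+W_v$. So
Lemma~\ref{lem:growth} and \eqref{eq:discount} give
\[
\E\Big[\sum_v|A(v)|\,;\ N_X(T)\le Cn\Big]\le n+\tfrac n2e^{0.03L}\le2n(\log n)^{0.06}.
\]
By Markov's inequality we may assume that at most $n/4$ nodes have
$|A(v)|>w:=\sqrt{\log n}$. The number of descendants of $(u,0)$ is dominated by a
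Yule process of rate $2$, whose size at time $T$ is geometric with mean
$e^{2T}=n^{o(1)}$. So we may also assume that every node lies in at most $n^{0.1}$
of the sets $A(v)$.

At least $n/4$ nodes $v$ are passive at time $\tau_{\mathrm p}$ and have
$|A(v)|\le w$. Each of their sets $A(v)$ meets at most $wn^{0.1}$ others. We can
therefore choose at least $n^{0.8}$ of these nodes whose sets $A(v)$ are pairwise
disjoint. The choice depends only on the history of $X$.

Generate the targets of the calls made only in $Y$ by reading an independent
sequence $\xi_1,\xi_2,\dots$ of uniform elements of $[n]$, skipping an entry when
it equals the caller. Let $J$ be an independent Poisson variable of mean $3Cn$.
W.h.p.\ the first $\lfloor Cn\rfloor$ such calls read at most $J$ entries. Call a
node \emph{clean} if its two inputs agree and it is not among
$\xi_1,\dots,\xi_J$. Given the history of $X$, the nodes are clean independently,
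each with probability at least $e^{-3C}/4$. So the chosen sets $A(v)$ are entirely
clean independently, each with probability at least
$(e^{-3C}/4)^w=n^{-o(1)}$. W.h.p.\ at least $2\sqrt n$ of them are entirely clean.
Such a set contains no node of an $X$-root up to time $T$, so $v$ is not
$X$-marked at time $T$. Hence $v$ is a twin. \qed

\section{Upper bound for $s=CL\log L$}\label{sec:upper}

\subsection{The protocol}

Define
\[
M=2\big\lceil\tfrac13\log(1/\eps)+3\log\log n\big\rceil,\qquad
K=\lceil3\log_2M\rceil,\qquad \delta=2^{-K},\qquad \rho=2^{-8},\qquad R=20,
\]
and let $T_r=2^{14r}\cdot100MK$ for $0\le r\le R+1$. Then $M=\Theta(L)$ and
$T_r=\Theta(L\log L)$.

Every node stores its initial bit, a \emph{coin} and a \emph{label}. The coin and
the label are initially unset, and they never change once set. A coin is heads or
tails. A label is either \emph{late} or a triple $(r,\ell,v)$, with epoch
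$r\in[R]$, level $0\le\ell\le M$ and value $v\in\{-1,0,+1\}$. A node believes its
initial bit until it becomes terminal. Each node also has one of the types below,
and all nodes start as aspirants. Only a regular node can be changed by an
incoming call.

\paragraph{Aspirant.}
At its first ring an aspirant makes a call. It sets its coin to heads if the
target's coin is already set, and to tails otherwise. It is silent at rings
$2,\dots,T_0$. At each later ring it makes a \emph{draw}: it calls and reads the
target's coin. It stops at the first draw that is not heads, or after $K+R+1$
draws. If it saw exactly $K+r$ heads followed by tails, with $r\in[R]$, it
becomes a seed of epoch $r$. Otherwise it becomes regular.

\paragraph{Seed.}
A seed of epoch $r$ is silent for $T_r$ rings and then obtains a value $v$. If
$r=1$, it makes one call and takes the target's initial bit. If $r>1$, it calls at
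every ring until it finds a label $(r-1,M,v)$, and takes this $v$. It then becomes
an expert with parameters $(r,0,v,r+1)$.

\paragraph{Expert.}
An expert has parameters $(r,\ell,v,j)$, where $j$ is the number of doublings
left.
\begin{itemize}
\item If $j\ge1$, it calls at every ring. If the target is regular, both nodes
become experts with parameters $(r,\ell,v,j-1)$. If the target is labelled late,
the expert \emph{gives up} and becomes a puller. Otherwise nothing changes.
\item If $j=0$, then at its next ring it \emph{posts}, that is, it takes the label
$(r,\ell,v)$. If $\ell=M$, it becomes a messenger. If $\ell<M$, it makes one call
at this same ring, its \emph{probe}. If the target has a label $(r,\ell,v')$, the
probe is a \emph{hit} of value $u=\sgn(v+v')$, and the expert becomes a carrier of
$u$. Otherwise it becomes a puller.
\end{itemize}

\paragraph{Carrier.}
A carrier of $u$ with label $(r,\ell,v)$ calls at every ring. If the target is
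regular, the target becomes an expert with parameters $(r,\ell+1,u,j)$ and the
carrier becomes a puller. Here $j=K+1$ if $\ell+1<M$, and $j=2K-7$ if $\ell+1=M$.
If the target is labelled late, the carrier gives up and becomes a puller.
Otherwise nothing changes.

\paragraph{Regular node and messenger.}
These nodes are silent for $T_{R+1}$ rings and then become pullers. A regular
node that does so takes the label late.

\paragraph{Puller and terminal node.}
A puller calls at every ring until it finds a label $(R,M,v)$ with $v\ne0$. It
then becomes terminal with belief $v$.

\subsection{Analysis}

The protocol is steady. Theorem~\ref{thm:upper} follows from
Lemmas~\ref{lem:memory}, \ref{lem:correct} and~\ref{lem:cost}.

\begin{lemma}\label{lem:memory}
The protocol has $O(L\log L)$ states.
\end{lemma}

\begin{proof}
Aspirants, seeds, regular nodes and messengers have a counter with $O(MK)$ values
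and $O(1)$ possible labels. Experts have $O(MK)$ possible parameters and no
label. Carriers, pullers and terminal nodes have $O(M)$ possible labels and no
counter. All other fields take $O(1)$ values.
\end{proof}

By symmetry we assume that the majority bit is $+1$. Put $t_r=T_{r+1}/2$ for
$-1\le r\le R$. The time $t_r$ will serve as a deadline for epoch $r$. Define the
error parameters
\[
\Delta=\sqrt{n\log n},\qquad \zeta=e^{-T_0/10}=e^{-10MK},\qquad
\eta_0=\frac{4\Delta}{\delta^2n},\qquad \eta=\eta_0+\delta^{-2}\sqrt\zeta .
\]
Since $M^{-3}/2<\delta\le M^{-3}$, we have $\eta_0=O(n^{-1/2}\log^{6.5}n)$ and
$\delta^{-2}\sqrt\zeta\le e^{-4MK}$. Also $3^M\le n^{0.4}$ and $\eps\ge e^{-3M/2}$.
Together with $\eps\ge n^{-1/2}\log^7n$, this gives
\begin{equation}\label{eq:small}
\eta=o(\eps),\qquad 3^M\eta=o(1),\qquad t_R\sqrt\zeta=o(1),\qquad M\delta t_R=o(1).
\end{equation}

We use the maximal Azuma--Hoeffding inequality in the following form.
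\begin{itemize}
\item[(A)] Consider an adapted sequence of at most $n$ events. Except with
probability $2n^{-2}$, at every step the number of events that have occurred is
within $\Delta$ of the sum of their conditional probabilities so far.
\end{itemize}
We apply (A) only $O(M)$ times, so w.h.p.\ all these estimates hold together.
Several proofs also bound a rate by using a count that is already known to stay
in some range w.h.p. In these proofs, expectations are restricted to the event
that the count has not yet left its range.

\begin{lemma}[Clocks]\label{lem:clocks}
W.h.p.\ each of the following sets has at most $\zeta n$ nodes:
\begin{itemize}
\item[(i)] for each $0\le r\le R+1$, the nodes with at least $T_r$ rings by time
$t_{r-1}$;
\item[(ii)] the nodes with no ring by time $t_{-1}$;
\item[(iii)] the nodes that are aspirants at time $t_0$.
\end{itemize}
Moreover, w.h.p.\ at most $\sqrt\zeta\,n$ nodes give up by time $t_R$.
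\end{lemma}

\begin{proof}
A node in (iii) has had fewer than $2T_0$ rings. A Poisson variable $Z$ of mean
$\lambda$ satisfies $\P[Z\ge2\lambda]\le(e/4)^\lambda$ and
$\P[Z\le\lambda/2]\le e^{-\lambda/8}$. So a given node lies in a given set with
probability at most $e^{-0.19T_0}=o(\zeta)$, and Markov's inequality applies. By
(i), at most $\zeta n$ nodes are labelled late by time $t_R$. The expected number
of calls to late nodes by then is $O(nt_R\zeta)=o(\sqrt\zeta\,n)$.
\end{proof}

\begin{lemma}[Number of seeds]\label{lem:seeds}
W.h.p., for each $r\in[R]$, the number of nodes that ever become seeds of epoch
$r$ is $2^{-r-1}\delta n+O(\Delta+\zeta n)$.
\end{lemma}

\begin{proof}
The $i$th node to set its coin gets heads with conditional probability
$(i-1)/(n-1)$, and these probabilities sum to $n/2$. By (A) and
Lemma~\ref{lem:clocks}(ii), from time $t_{-1}$ on the numbers of heads and of tails
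are both $n/2+O(\Delta+\zeta n)$. At most $\zeta n$ aspirants draw before that time.

Let $N_j$ be the number of aspirants that make a $j$th draw, so that $N_1=n$. By
(A), the $j$th draws show $N_j/2+O(\Delta+\zeta n)$ heads, and the same estimate
holds for tails. The errors sum geometrically, so
$N_j=2^{1-j}n+O(\Delta+\zeta n)$ for $j\le K+R+1$. The seeds of epoch $r$ are the
aspirants that see tails at draw $K+r+1$.
\end{proof}

Let $n_\ell=\delta n$ for $\ell<M$, and $n_M=\rho n$. We write vectors indexed by
values as $x=(x_+,x_0,x_-)$, with $|x|=x_++x_0+x_-$. Let $x^{r,\ell}_v(t)$ be the
number of labels $(r,\ell,v)$ at time $t$, divided by $n_\ell$. Let
$h^{r,\ell}_u(t)$ be the number of hits of value $u$ made in epoch $r$ and level
$\ell$ by time $t$, divided by $\delta^2n/2$.

A hit at level $\ell$ gives rise to at most $2n_{\ell+1}/(\delta^2n)$ experts of
level $\ell+1$. It gives exactly this many posts once its carrier and these experts
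have all finished without giving up. In particular,
\begin{equation}\label{eq:xh}
x^{r,\ell+1}(t)\le h^{r,\ell}(t)\quad\text{in each coordinate}.
\end{equation}
In the same way, a seed of epoch $r$ gives rise to at most $2^{r+1}$ experts of
level $0$. Define
\[
F(x)=\big(x_+^2+2x_+x_0,\ \ x_0^2+2x_+x_-,\ \ x_-^2+2x_-x_0\big),
\]
and note that $|F(x)|=|x|^2$. The next lemma makes no assumption on the order or
timing of the posts.

\begin{lemma}[Number of hits]\label{lem:hits}
W.h.p., for all $r$, all $\ell<M$ and all $t\le\infty$, each coordinate of
$h^{r,\ell}(t)-F(x^{r,\ell}(t))$ has absolute value at most $\eta_0$.
\end{lemma}

\begin{proof}
Let $v_1,v_2,\dots$ be the values posted in epoch $r$ and level $\ell$, in order of
time. The $i$th probe is a hit of value $u$ with conditional probability
$\#\{j<i:\sgn(v_i+v_j)=u\}/(n-1)$. Summing over the probes up to time $t$ counts
each unordered pair once. With $x=x^{r,\ell}(t)$, the sum is
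\[
\frac{(\delta n)^2F_u(x)-\delta nx_u}{2(n-1)} .
\]
Since $\delta n|x|\le n$, this is within $1$ of $\delta^2nF_u(x)/2$. Now apply (A).
\end{proof}

\begin{lemma}[Number of experts]\label{lem:room}
W.h.p., for all $r$ and $\ell$, at most $2n_\ell$ nodes are ever experts of epoch
$r$ and level $\ell$. Moreover, w.h.p., at all times $t\ge t_0$ at least $n/2$ nodes
are regular or labelled late.
\end{lemma}

\begin{proof}
Fix $r$, and let $m_\ell n_\ell$ be the number of such experts.
Lemma~\ref{lem:seeds} gives $m_0\le1+O(\eta)$, and Lemma~\ref{lem:hits} gives
$m_{\ell+1}\le m_\ell^2+3\eta_0$. Since $(1+a)^2\le1+3a$ for $0\le a\le1$, induction
and \eqref{eq:small} give $m_\ell\le1+O(3^\ell\eta)\le2$. Thus at most
$\delta n+2R(M\delta+\rho)n\le n/4$ nodes are ever seeds or experts. Every other
node is an aspirant, is regular, or is labelled late. Apply
Lemma~\ref{lem:clocks}(iii).
\end{proof}

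We next show that each epoch is almost complete at its deadline. The
\emph{workers} of epoch $r$ are the aspirants together with the seeds, experts and
carriers of epoch $r$. A \emph{step} is a ring at which a worker changes its
state. A step replaces the worker by at most two workers of epoch $r$, its
successors, and no other transition creates such workers.

The \emph{height} of a worker is the largest possible number of steps along a
chain of successors starting from its state. An expert or carrier has height at
most
\[
(R+3)+(M-1)(K+3)+2K\le2MK,
\]
and so every worker of epoch $r$ has height at most $3T_r$. Let $\Phi_r(t)$ be the
sum of $4^{\text{height}}$ over the workers of epoch $r$ at time $t$. A step
decreases $\Phi_r$ by at least half of the term of the worker that takes it. In
particular, $\Phi_r(t)$ bounds both the number of workers of epoch $r$ at time $t$
and the number of posts of epoch $r$ after time $t$.

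Write $x^{r,\ell}=x^{r,\ell}(t_r)$ and $y^{r,\ell}=x^{r,\ell}/|x^{r,\ell}|$. Also set
$y^{0,M}=(p,0,1-p)$.

\begin{lemma}[One epoch]\label{lem:epoch}
For each $r\in[R]$, w.h.p.\ the following hold:
\begin{itemize}
\item[(i)] $\Phi_r(t_r)\le\zeta n$;
\item[(ii)] $x^{r,0}=y^{r-1,M}+O(\eta)$, and
$x^{r,\ell+1}=F(x^{r,\ell})+O(\eta)$ for all $\ell<M$;
\item[(iii)] $|x^{r,\ell}|=1+o(1)$, uniformly in $\ell\le M$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $r$.

(i) From time $t_{r-1}$ on, every worker of epoch $r$ takes a step at rate at least
$\rho/2$. For carriers and for experts with $j\ge1$, this follows from
Lemma~\ref{lem:room}. For seeds that are searching for a label $(r-1,M,\cdot)$, it
follows from (iii) for epoch $r-1$. All other workers take a step at every ring.
So the drift of $\Phi_r$ is at most $-\rho\Phi_r/4$, and
\[
\E\Phi_r(t_r)\le n\,4^{3T_r}\exp\big(-\rho(t_r-t_{r-1})/4\big)
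\le n\,4^{3T_r}e^{-7T_r}=o(\zeta n).
\]

(ii) Call a hit, or a seed that has obtained its value, \emph{incomplete} if by
time $t_r$ it has not produced its full number of posts. Then one of the carriers
or experts responsible for those posts has given up or is still a worker. By (i)
and Lemma~\ref{lem:clocks}, at most $2\sqrt\zeta\,n$ hits and seeds of epoch $r$ are
incomplete. Hence
$x^{r,\ell+1}=h^{r,\ell}(t_r)+O(\delta^{-2}\sqrt\zeta)$, and Lemma~\ref{lem:hits}
gives the second assertion.

By (i) and Lemma~\ref{lem:clocks}(i), all but $2\zeta n$ seeds of epoch $r$ obtain
their values during $[t_{r-1},t_r]$. Given the past, and given that a seed obtains
its value at a certain time in this interval, the value has law
$y^{r-1,M}+O(\zeta+1/n)$. For $r=1$ this is immediate. For $r>1$ the value comes
from a uniformly chosen label $(r-1,M,\cdot)$. By the induction hypothesis there
are at least $\rho n/2$ such labels at time $t_{r-1}$, and at most $\zeta n$ are
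added later, which gives the stated law. By (A) and Lemma~\ref{lem:seeds}, the
number of seeds that obtain the value $v$ by time $t_r$ is therefore
\[
2^{-r-1}\delta n\,y^{r-1,M}_v+O(\Delta+\zeta n).
\]
Each of them that is not incomplete has produced $2^{r+1}$ posts. This proves the
first assertion.

(iii) By (ii), $|x^{r,0}|=1+O(\eta)$ and $|x^{r,\ell+1}|=|x^{r,\ell}|^2+O(\eta)$.
Induction on $\ell$ and \eqref{eq:small} give $|x^{r,\ell}|=1+O(3^\ell\eta)=1+o(1)$.
\end{proof}

\begin{lemma}[Amplification]\label{lem:amplify}
W.h.p.\ both $x^{R,0}$ and $x^{R,M}$ equal $(1,0,0)+o(1)$.
\end{lemma}

\begin{proof}
For a probability vector $y$ let $d(y)=y_+-y_-$. Then $d(F(y))=d(y)(1+y_0)$. If
$d=d(y)\ge0$, it follows that
\begin{equation}\label{eq:logistic}
d\big(F(F(y))\big)\ge d\,(1+y_0+2y_+y_-)\ge d+\tfrac14d(1-d).
\end{equation}
For the last inequality, note that $1-d=y_0+2y_-$, and that either $y_+\ge1/4$ or
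$y_0\ge1/2$.

Consider the sequence
\[
y^{0,M},\ y^{1,2},\ y^{1,4},\dots,y^{1,M},\ y^{2,2},\dots,y^{R,M},
\]
and let $d_0,d_1,\dots$ be its values of $d$. The map $F$ is homogeneous and is
Lipschitz on bounded sets. So by Lemma~\ref{lem:epoch}, each term is the image of
the previous term under $F\circ F$, up to an error $O(\eta)$.

Fix $\omega\in(0,1/2)$, and recall that $d_0\ge2\eps$ and $\eta=o(\eps)$. If
$\eps\le d_j\le1-\omega$, then \eqref{eq:logistic} gives
$d_{j+1}\ge d_j+d_j(1-d_j)/5$. So the ratio $d/(1-d)$ grows by a factor of at least
$1.2$. If $d_j\ge1-\omega$, then $d_{j+1}\ge1-\omega$, because the right side of
\eqref{eq:logistic} is increasing on $[0,1]$. The term $y^{R-1,M}$ has index
$19M/2$, and $1.2^{19M/2}\ge\eps^{-1}\log n$. Hence $d\ge1-\omega$ for this term and
all later ones. Since $\omega$ was arbitrary, Lemma~\ref{lem:epoch}(ii) and (iii)
complete the proof.
\end{proof}

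A single wrong label at the last level could mislead a puller. The next lemma
excludes such labels at all times, including after the deadline.

\begin{lemma}[Extinction of the minority]\label{lem:extinct}
W.h.p.\ no node ever has the label $(R,M,-1)$.
\end{lemma}

\begin{proof}
Let $z^\ell=x^{R,\ell}(\infty)$ and $u_\ell=z_0^\ell+z_-^\ell$. By
Lemmas~\ref{lem:epoch}(i) and~\ref{lem:amplify}, $u_0=o(1)$. By
Lemma~\ref{lem:room}, $z_+^\ell\le2$. So \eqref{eq:xh} and Lemma~\ref{lem:hits} give
\[
z_-^{\ell+1}\le u_\ell^2+\eta_0,\qquad
u_{\ell+1}\le u_\ell^2+4z_-^\ell+2\eta_0 .
\]
If $u_\ell\le1$, it follows that $u_{\ell+1}\le5u_\ell+2\eta_0$ and
\[
u_{\ell+2}\le60u_\ell^2+7\eta_0\le\max(120u_\ell^2,\ 14\eta_0).
\]
By induction, $120u_{2j}\le\max(\exp(-2^j),\,1680\eta_0)$. Hence
$u_\ell\le72\eta_0\le n^{-0.45}$ for $4\log\log n\le\ell\le M$.

Let $\theta$ be the first time at which one of the levels $M-3$, $M-2$, $M-1$ of
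epoch $R$ has more than $n^{0.55}$ labels with value different from $+1$. Since
$M\ge6\log\log n$, we have shown that $\theta=\infty$ w.h.p. Let $B_\ell$ be the
number of labels $(R,\ell,-1)$ at time $\theta$. A hit of value $-1$ comes from a
pair of posts in which one value is $-1$ and the other is not $+1$. Sum the
conditional probabilities as in Lemma~\ref{lem:hits}. For $M-3\le\ell<M$, the
expected number of such hits by time $\theta$ is at most
$\E B_\ell\cdot(n^{0.55}+1)/(n-1)$. Each hit gives at most $2\delta^{-2}=n^{o(1)}$
posts. Therefore $\E B_{\ell+1}\le n^{-0.4}\,\E B_\ell$, and so
$\E B_M\le n\cdot n^{-1.2}=o(1)$.
\end{proof}

\begin{lemma}\label{lem:correct}
W.h.p.\ terminal consensus is reached within time $O(\log n+L\log L)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:extinct}, w.h.p.\ every node that becomes terminal believes
$+1$. The drift bound in the proof of Lemma~\ref{lem:epoch}(i) remains valid after
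time $t_R$ for every epoch. So w.h.p.\ no workers are left at time
$t_R+(8/\rho)\log n$. From then on, each node is a puller or terminal after at most
$T_{R+1}$ further rings. By Lemma~\ref{lem:amplify}, after time $t_R$ each call by a
puller makes it terminal with probability at least $\rho/3$. Poisson and
exponential tail bounds, with a union bound over the nodes, show that w.h.p.\ all
nodes are terminal after a further time $O(T_{R+1}+\log n)$.
\end{proof}

\begin{lemma}\label{lem:cost}
W.h.p.\ the total number of calls is $O(n)$.
\end{lemma}

\begin{proof}
We use the following consequence of the Chernoff bound. Suppose each call of some
kind succeeds with conditional probability at least a constant $q>0$, and at most
$2n$ of these calls can succeed. Then w.h.p.\ at most $4n/q$ of them are made.

\emph{Aspirants and probes.} By the proof of Lemma~\ref{lem:seeds}, aspirants make
$n+\sum_jN_j=O(n)$ calls. Each node makes at most one probe.

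\emph{Carriers, and experts with $j\ge1$.} At most $\zeta n$ seeds finish waiting
by time $t_0$. By the bound on heights, each leads to at most $2^{2MK}$ experts over
all levels. So at most $2^{2MK}\zeta n\le\sqrt\zeta\,n$ nodes are experts or carriers
by time $t_0$. By \eqref{eq:small} they make $o(n)$ calls in expectation up to that
time. After time $t_0$, each call of this kind is a step with probability at least
$1/2$, by Lemma~\ref{lem:room}. In such a step a regular node becomes an expert or
the caller gives up, and each of these happens at most once per node. So there are
$O(n)$ such calls w.h.p.

\emph{Seeds and pullers.} A puller before time $t_R$ has been an expert of a level
below $M$, or has given up, or has had at least $T_{R+1}$ rings. By
Lemmas~\ref{lem:clocks}, \ref{lem:seeds} and~\ref{lem:room}, only $O(M\delta n)$
nodes are seeds or pullers before time $t_R$. By \eqref{eq:small} they make $o(n)$
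calls in expectation up to that time. After time $t_R$, each call by a seed or a
puller finds what it seeks with probability at least $\rho/3$, by
Lemmas~\ref{lem:epoch}(iii) and~\ref{lem:amplify}. A node succeeds at most once as
a seed and at most once as a puller. So these calls also number $O(n)$ w.h.p.
\end{proof}

\end{document}
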